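# Tomography of a Whole Quantum Training Set: The Optimal Trade-Off Between States and Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a quantum classifier requires the scores $\mathrm{Tr}(M\rho_i)$ of many incompatible measurements $M$ on the same $n$ unknown states. We determine, up to logarithmic factors, how many single-copy shots $S$ per state are needed to replace those states by classical descriptions that reproduce the scores of *every* measurement, with root-mean-square error $\varepsilon$ over the training set. In dimension $d$ the answer is

$$
S=\widetilde\Theta\!\left(\frac{d^3}{n\varepsilon^2}+\min\Big\{\frac1{\varepsilon^4},\frac d{\varepsilon^2}\Big\}\right),
$$

where only powers of $\log d$ are hidden. The states are arbitrary and need not be related. The cost $d^3/\varepsilon^2$ of reconstructing one state is therefore paid once for the whole set, and each further state adds only $\widetilde O(\varepsilon^{-4})$ shots. Protocols that measure each state in isolation, including classical shadows, need $\Omega(d/\varepsilon^2)$ shots per state for every $n$. At constant accuracy this gap is exponential in the number of qubits. Together with a lower bound for learning, the result gives the minimax excess risk of adaptive single-copy training with Lipschitz losses. Up to logarithms it is $\sqrt{d/n}+\sqrt{d^3/(nS)}+\min\{S^{-1/4},\sqrt{d/S}\}$. Under a budget $B=nS$, the split $n=S=\sqrt B$ is optimal up to logarithms in every dimension.

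## 1 Introduction

A classical training set can be read any number of times. A quantum training set is used up as it is measured. If an experiment supplies $S$ copies of each of $n$ states, then all the information used in training must come from

$$
B=n\times S
$$

shots.

Catak [1] studied how to divide this budget when the classifier $M$ has already been chosen and the shots serve to evaluate it. His generalization bound has order $\sqrt{d/n}+\sqrt{(\log n)/S}$. He left open whether adaptive measurements improve the resulting $B^{-1/4}$ rate, what happens when $M$ is trained on the shots themselves, and how the problem relates to classical shadows (OP4, OP5 and OP8 of [1]).

Training is harder than evaluation because the learner does not know in advance which measurement will matter. There are two standard responses.

**Reconstruct each state.** This permits any later computation, but costs $\Theta(d^3/\varepsilon^2)$ single-copy shots per state [3, 4, 5].

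**Keep a classical shadow of each state.** This predicts any one score without bias, but a general measurement still requires order $d/\varepsilon^2$ shots per state [6].

In both cases every training state must be prepared a number of times that is exponential in the number of qubits. This rules out sources that produce many different states but can repeat each only a few times.

We show that the dimension can be removed from the per-state cost. We ask for density matrices $\hat\rho_1,\dots,\hat\rho_n$ such that

$$
\operatorname{dist}(\boldsymbol\rho,\hat{\boldsymbol\rho})
:=\sup_{0\le M\le I}\left(\frac1n\sum_{i=1}^n\big(\mathrm{Tr}(M\rho_i)-\mathrm{Tr}(M\hat\rho_i)\big)^2\right)^{1/2}\le\varepsilon .
\tag{1}
$$

We call this task *training-set tomography*. For $n=1$ it is tomography in trace distance. For general $n$ it preserves the empirical risk of every classifier, for every labeling and every Lipschitz loss. We prove that its total cost is, up to powers of $\log d$,

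$$
B\;\approx\;\underbrace{\frac{d^3}{\varepsilon^2}}_{\text{paid once}}\;+\;n\cdot\underbrace{\min\Big\{\frac1{\varepsilon^4},\frac d{\varepsilon^2}\Big\}}_{\text{paid per state}} .
$$

The protocol uses the whole data set to find a few observables on which the current estimates are wrong. It then measures those observables on every state.

The paper makes four contributions.

- **C1. Optimal training-set tomography.** Theorem 3.1 gives a protocol and a lower bound that match up to $\log^7(2d)$, for all $n$ and $d$.
- **C2. The role of adaptivity.** Measuring states in isolation requires $\Omega(d/\varepsilon^2)$ shots each (Proposition 3.1). On a large enough set, two rounds reduce this to $O(\varepsilon^{-4})$, with no dependence on $d$ (Proposition 3.2).
- **C3. The minimax rate of training.** Theorem 3.2 gives a generalization bound that remains valid when $M$ depends on the shots. It also gives a nearly matching lower bound against all adaptive single-copy learners.
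- **C4. An allocation rule for training.** Theorem 3.3 optimizes the minimax risk itself under a fixed budget.

Section 2 discusses earlier work and Section 3 states the results. Section 4 examines special cases, Section 5 discusses implications and limitations, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

We compare earlier results by three questions. (Q1) May the classifier depend on the shots? (Q2) Are $n$ and $S$ separate resources? (Q3) Are there nearly matching bounds in $n$, $S$ and $d$ together, for general Lipschitz losses?

| Work | Setting | Q1 | Q2 | Q3 |
|---|---|:-:|:-:|:-:|
| Catak [1]; Senge [7] | Finite-shot evaluation | × | ✓ | × |
| Cheng et al. [8]; Caro et al. [9] | Exact scores | – | × | × |
| Banchi et al. [2] | Data and copy complexity | ✓ | ✓ | × |
| Heidari et al. [10]; Das and Magner [11] | One copy per example | ✓ | × | × |
| Fanizza et al. [12] | Joint measurements across examples | ✓ | × | × |
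| **This work** | Adaptive single-copy measurements | ✓ | ✓ | ✓ |

**Finite-shot evaluation [1, 7].** The budget model and the allocation question come from [1]. Senge [7] shows that the evaluation rate improves to $B^{-1/2}$ for the absolute loss and for polynomial losses, and that the term $\sqrt{d/n}$ is tight. We charge for all the measurements used to find the classifier.

**Generalization from exact scores [8, 9].** These works bound the number of examples needed for general measurements and for parameterized circuits. Because (1) is uniform in $M$, such bounds can be combined directly with our estimates.

**Learning from finitely many copies [2, 10, 11].** Banchi et al. distinguish the number of examples from the number of copies, and analyze strategies that include tomography-based classification. They stress that empirical risk minimization is not directly available for unknown states. Theorem 3.1 quantifies the cost of making it available. In [10, 11] each example is one copy and the risk is linear in the score. Das and Magner prove a lower bound of order $d^3/\varepsilon^2$ at $\varepsilon\asymp1/d$ for nonadaptive single-copy learners.

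**Tomography and shadows [3–6, 12–14].** The case $n=1$ of Theorem 3.1 is known, and we use its lower bound. Shadow tomography [13] and its extension to product states [12] achieve very low copy counts through joint measurements, which our model excludes. Aaronson's learnability theorem [14] predicts most measurements on one state. Criterion (1) instead asks for every measurement on most states.

**Pretty good measurements [15].** Boddu, Jain and Lin use the pretty good measurement of a known ensemble to simulate quantum one-way communication under product distributions. This is the closest precedent we know for a dimension-free guarantee on average over states. Proposition 3.2 uses the same measurement for an ensemble that must first be learned.

**Methods.** Our main protocol combines a noisy power iteration (compare [16]), a restricted-eigenvalue argument in the style of [17], and Frank–Wolfe steps. The lower bounds draw on likelihood smoothing [3], hidden-direction constructions [18], the hardness of learning binomial mixtures [19], bounds on mutual information by Fisher information [20], and Euclidean subspaces of normed spaces [21].

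**Summary.** To our knowledge, the sharing of tomography cost among arbitrary states, the $\varepsilon^{-4}$ law for the per-state cost, and the resulting single-copy minimax rate are new.

## 3 System Model and Main Results

Throughout, $d\ge2$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses, and $\varepsilon_0$ is a small absolute constant. We write

$$
\psi(S,d)=\min\{S^{-1/4},\sqrt{d/S}\}.
$$

### 3.1 Quantum Learning Setup

**Training examples.** The learner receives $S$ copies of each of $n$ unknown density matrices $\rho_i$ on $\mathbb C^d$. For tomography these are arbitrary. For learning, the pairs $(\rho_i,y_i)$ are i.i.d. from an unknown distribution $\mathcal P$, and the labels $y_i\in\{0,1\}$ are given classically.

**Protocols.** A *single-copy protocol* repeatedly selects an unused copy and applies a POVM to it. Both choices may depend on the labels, on internal randomness and on all earlier outcomes. A *round* is a batch of measurements chosen together. A protocol is *isolated* if the POVMs applied to $\rho_i$ do not depend on outcomes obtained from other states. Its final classical processing is unrestricted.

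**Hypotheses and loss.** As in [1], the hypothesis class is $\mathcal H_{\rm POVM}=\{M:0\le M\le I\}$. The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is $L$-Lipschitz in the score. Our learning lower bound uses one fixed loss with $L=2$, the ramp loss

$$
\ell_{\rm ramp}(w,y)=\tfrac12-\tfrac12(2y-1)\operatorname{clip}(4w-2),
$$

where $\operatorname{clip}$ truncates to $[-1,1]$.

### 3.2 Three Risk Quantities

| Quantity | Definition | Available to the learner? |
|---|---|---|
| Population risk $R_\ell(M)$ | $\mathbb E_{\mathcal P}\,\ell(\mathrm{Tr}(M\rho),y)$ | No |
| Ideal empirical risk $\hat R_\ell(M)$ | $\frac1n\sum_i\ell(\mathrm{Tr}(M\rho_i),y_i)$ | No |
| Reconstructed risk $\tilde R_\ell(M)$ | $\frac1n\sum_i\ell(\mathrm{Tr}(M\hat\rho_i),y_i)$ | Yes, for all $M$ |

The Lipschitz property and Cauchy–Schwarz give

$$
\sup_M|\hat R_\ell(M)-\tilde R_\ell(M)|\le L\operatorname{dist}(\boldsymbol\rho,\hat{\boldsymbol\rho}).
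\tag{2}
$$

The minimax excess risk is

$$
\mathcal E_\ell(n,S,d)=\inf_{\text{protocols}}\ \sup_{\mathcal P}\Big(\mathbb E\,R_\ell(\hat M)-\inf_{M\in\mathcal H_{\rm POVM}}R_\ell(M)\Big).
$$

### 3.3 Training-Set Tomography

**Theorem 3.1 (Shots per state).** Let

$$
S_0=\frac{d^3}{n\varepsilon^2}+\min\Big\{\frac1{\varepsilon^4},\frac d{\varepsilon^2}\Big\}.
$$

**(a)** Let $0<\varepsilon\le1$, $0<\delta<1$ and $S\ge CS_0\log^7(2d)\log(2/\delta)$. There is a single-copy protocol with $O(\log^3(2d))$ rounds that, for all $\rho_1,\dots,\rho_n$, outputs density matrices satisfying (1) with probability at least $1-\delta$.

**(b)** Let $\varepsilon\le\varepsilon_0$. Any single-copy protocol that achieves (1) with probability at least $2/3$ for all inputs has $S\ge cS_0$.

*Proof sketch.* Regard the current error as a linear map $E$ from observables to $\mathbb R^n$. Measuring an observable on every state gives a noisy application of $E$. Pooling classical shadows gives a noisy application of $E^*$. Alternating the two produces random observables concentrated where $E$ is large, and one collection of shadows serves $T=O(\varepsilon^{-2}\log d)$ such iterations in parallel. Positivity of density matrices ensures that fitting these $T$ observables also fits a fresh one from the same distribution. This yields a descent direction for a Schatten norm of $E$. The lower bound uses $\min\{d,\sqrt S\}$ strongly incompatible observables. See Appendices A and B. ∎

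The next two results, proved in Appendix C, isolate the effect of adaptivity.

**Proposition 3.1 (Isolated protocols).** Under the hypotheses of Theorem 3.1(b), an isolated protocol has $S\ge cd/\varepsilon^2$, for every $n$.

**Proposition 3.2 (No dimension dependence for large sets).** If $n\ge100\,d^8S^3$, a two-round single-copy protocol achieves $\operatorname{dist}(\boldsymbol\rho,\hat{\boldsymbol\rho})\le CS^{-1/4}$ with probability at least $2/3$.

Thus for $d\ge\varepsilon^{-2}$ and large $n$, the per-state cost is $\Theta(\varepsilon^{-4})$ with absolute constants.

### 3.4 The Minimax Rate of Training

**Theorem 3.2 (Training from finite shots).** Define

$$
\mathcal G(n,S)=\underbrace{\sqrt{\frac dn}}_{\text{sample term}}+\underbrace{\sqrt{\frac{d^3}{nS}}}_{\text{budget term}}+\underbrace{\psi(S,d)}_{\text{shot term}} .
$$

**(a)** Run the protocol of Theorem 3.1 with parameters $\varepsilon$ and $\delta/2$. Let $\mathcal H\subseteq\mathcal H_{\rm POVM}$, and let $\mathcal R_n(\mathcal H)$ be the expected Rademacher complexity of its score class. With probability at least $1-\delta$, all $M\in\mathcal H$ satisfy

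$$
|R_\ell(M)-\tilde R_\ell(M)|\le2L\mathcal R_n(\mathcal H)+L\varepsilon+\sqrt{\frac{\log(4/\delta)}{2n}} .
$$

Moreover, $\mathcal E_\ell(n,S,d)\le CL\,\mathcal G(n,S)\log^4(2nd)$.

**(b)** For all $n,S,d$,

$$
\mathcal E_{\ell_{\rm ramp}}(n,S,d)\ge c\min\left\{1,\ \sqrt{\frac dn}+\sqrt{\frac{d^3}{nS}}+\frac{\psi(S,d)}{\log^2(2nS)}\right\}.
$$

The proof is in Appendix D.

**Scope of the guarantee.** Part (a) needs no independence between $M$ and the shots. Any optimizer may be run on $\tilde R_\ell$, for any number of iterations, without further measurements. Part (b) covers all single-copy learners, including those that never reconstruct the states.

### 3.5 Budget Allocation

**Theorem 3.3 (Allocation for training).** Up to powers of $\log(2Bd)$,

$$
\min_{nS\le B}\mathcal E_{\ell_{\rm ramp}}(n,S,d)\;\asymp\;\min\left\{1,\ \sqrt{\frac{d^3}B}+\Big(\frac{d^2}B\Big)^{1/4}\right\}.
$$

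The choice $n^*=S^*=\lfloor\sqrt B\rfloor$ attains $L$ times this rate for every $L$-Lipschitz loss.

The proof is in Appendix E. Suppressing logarithms, a target excess risk $\varepsilon$ can be missed in three ways.

| Regime | Condition | Remedy |
|---|---|---|
| Sample-limited | $n\ll d/\varepsilon^2$ | More states |
| Budget-limited | $nS\ll d^3/\varepsilon^2$ | More states or more shots |
| Shot-limited | $S\ll\min\{\varepsilon^{-4},d/\varepsilon^2\}$ | More shots per state |

## 4 Analytical Consistency Checks

**One state.** For $n=1$, Theorem 3.1 returns the known rate $d^3/\varepsilon^2$, up to logarithms.

**Bounded dimension.** For constant $d$, we have $\mathcal G\asymp n^{-1/2}+S^{-1/2}$. This is the shape of the evaluation bound in [1].

**Random pure states.** For many Haar-random pure states in high dimension, $\hat\rho_i=I/d$ already satisfies (1). So (1) does not imply that individual states are recovered in trace distance. The few badly predicted states may depend on $M$.

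**A hidden observable.** Let $\rho_i=(I\pm W/2)/d$, with unknown signs and an unknown traceless reflection $W$. Here (1) requires recovering most of the signs. An isolated protocol must spend order $d$ shots on each state. Our protocol pools the search for $W$.

## 5 Discussion

### 5.1 Interpretation of the $S^{-1/4}$ Rate

Suppose the states vary by $\varepsilon$ along each of $k$ strongly incompatible observables. Resolving all $k$ coordinates with single-copy measurements takes about $k/\varepsilon^2$ shots. Positivity of the states forces $k\varepsilon^2\lesssim1$, so the cost stops growing at $\varepsilon^{-4}$. Theorem 3.1 shows that no data set is essentially harder than this example, once the shared cost has been paid.

### 5.2 Implications for Resource Planning

Evaluation and training call for different allocations. The evaluation rule of [1] takes $S\approx\sqrt{B/d}$. If it is used for training with $B\ge d^5$, Theorem 3.2(b) forces a worst-case excess risk of about $(d^3/B)^{1/4}$. The even split achieves $(d^2/B)^{1/4}$, which saves a factor of about $d$ in budget. For fixed $d$ and the ramp loss, adaptivity cannot improve the exponent in $B^{-1/4}$.

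### 5.3 Limitations

**L1. Total cost.** The shared cost $d^3/\varepsilon^2$ remains exponential in the number of qubits. The lower bounds show that this is unavoidable for the full measurement class.

**L2. Implementation.** The protocol uses arbitrary noiseless POVMs, returns to each state in every round, and solves convex programs in $nd^2$ variables. We have not optimized the logarithms or run simulations.

**L3. Worst-case loss.** The shot term in Theorem 3.2(b) is proved for a nonconvex loss. Particular losses can be easier.

**L4. Equal allocation.** Every state has the same cap $S$. Theorem 3.3 does not cover schemes that measure a few states much more often than the rest, as in multilevel Monte Carlo [28].

### 5.4 Open Problems

**OP1.** Remove the logarithms from Theorem 3.1 for all $n$.

**OP2.** Determine the cost of (1) with joint measurements on $k$ copies.

**OP3.** Determine the shared cost when $M$ is restricted to shallow circuits.

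## 6 Conclusion

Any quantum training set can be converted into a classical one at the cost of a single state tomography plus $\widetilde O(\varepsilon^{-4})$ shots per state. For $d\ge\varepsilon^{-2}$, neither cost can be reduced beyond logarithmic factors. The saving requires that measurements on one state be guided by outcomes from the others. Minimizing the reconstructed risk then attains the minimax rate of single-copy training, up to logarithms, for all $n$, $S$ and $d$.

## Appendix A. Proof of Theorem 3.1(a)

### A.1 Tools and reductions

We use four published facts.

**(F1) Snapshots [6].** Measure $\rho$ with the uniform rank-one POVM, obtain $v$, and set $\Xi=(d+1)|v\rangle\langle v|-I$. Then $\mathbb E\,\Xi=\rho$ and $\operatorname{Var}\mathrm{Tr}(X\Xi)\le3\,\mathrm{Tr}X^2$ for Hermitian $X$. Direct calculation also gives $\mathbb E\,\Xi^2\le2dI$, $\|\Xi\|_F^2\le2d^2$ and $\|\Xi-\rho\|_F\le2d$.

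**(F2) Matrix sums [22].** Let $Y_j$ be independent centered $d_1\times d_2$ matrices with $\|Y_j\|_{\rm op}\le b$. If $\sum\mathbb EY_jY_j^*$ and $\sum\mathbb EY_j^*Y_j$ have norm at most $v$, then

$$
\mathbb E\Big\|\sum_jY_j\Big\|_{\rm op}^2\le C\log^2(d_1+d_2)(v+b^2).
$$

**(F3) Lieb's inequality [23, Corollary 3.3].** For fixed Hermitian $H$ and random Hermitian $X$, we have $\mathbb E\,\mathrm{Tr}\,e^{H+X}\le\mathrm{Tr}\,e^{H+\log\mathbb Ee^X}$.

**(F4) Smoothness of Schatten norms [24].** For $p\ge2$,

$$
\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

Hence $t\mapsto\|X+tY\|_p^2-(p-1)t^2\|Y\|_p^2$ is concave. Comparing it with its tangent at $0$ gives, for $X\ne0$,

$$
\|X+Y\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\big\langle X(X^*X)^{p/2-1},Y\big\rangle+p\|Y\|_p^2 ,
\tag{3}
$$

with the Hilbert–Schmidt pairing.

Since $\operatorname{dist}$ obeys the triangle inequality, two reductions are available. First, Hermitian estimates can be replaced by a nearest tuple of density matrices, which at most doubles the error. Second, success probability $2/3$ suffices. Run $O(\log(2/\delta))$ independent repetitions in parallel at accuracy $\varepsilon/3$, and return an output within $2\varepsilon/3$ of more than half the outputs.

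**Operator notation.** Given $\sigma>0$, let $\mathsf H$ be the real space of Hermitian matrices with inner product $\operatorname{Re}\mathrm{Tr}(\sigma XY)$. Thus $\|X\|^2=\mathrm{Tr}(\sigma X^2)$, and $\mathsf H$ has dimension $D=d^2$. Give $\mathbb R^n$ the inner product $\frac1n\sum_ia_ib_i$.

We identify a tuple of Hermitian matrices with a linear map $\mathsf H\to\mathbb R^n$. The true tuple is the map $A$ with $(AX)_i=\mathrm{Tr}(X\rho_i)$. Adjoints and Schatten norms of such maps refer to these inner products. We write $\operatorname{tr}$ and $\mathrm{Id}$ for the trace and identity on $\mathsf H$.

### A.2 The case $\varepsilon^{-2}>d$

Take $\sigma=I/d$, so that $\operatorname{dist}$ is at most the operator norm. Average $S$ snapshots of each state to obtain $\tilde A$. Then $\tilde A-A$ is a sum of $nS$ independent centered rank-one maps, each of norm at most $b=2d^{3/2}/(S\sqrt n)$.

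In (F2), the variance on the $\mathsf H$ side is at most $3d/S$ by (F1). The variance on the $\mathbb R^n$ side is diagonal and at most $Sb^2$. Therefore

$$
\mathbb E\|\tilde A-A\|_{\rm op}^2\le C\log^2(n+d^2)\Big(\frac dS+\frac{d^3}{nS}\Big).
$$

If $n>2d^2$, divide the states into groups of sizes between $d^2$ and $2d^2$. The squared operator norm is at most the size-weighted average of the squared norms for the groups. So $\log(n+d^2)$ may always be replaced by $C\log(2d)$. Markov's inequality finishes this case.

### A.3 A reference matrix

From now on $\varepsilon^{-2}\le d$. Let $\bar\rho=\frac1n\sum_i\rho_i$. Take $\lceil Cd^3\log^2(2d)/n\rceil$ snapshots of each state, and let $\tilde\rho$ be their overall average. By (F1) and (F2), $\|\tilde\rho-\bar\rho\|_{\rm op}\le1/d$ with probability at least $9/10$. We condition on this event.

Set $\sigma=\tilde\rho+2I/d$. Then

$$
\sigma\ge\bar\rho+I/d,\qquad\mathrm{Tr}\,\sigma=3 .
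$$

(If $\sigma\ge I/d$ fails, the protocol stops with an arbitrary output.) Use this $\sigma$ to define $\mathsf H$. Then $\operatorname{dist}$ is at most $\sqrt3$ times the operator norm.

Let $\mathcal K$ be the compact convex set of tuples of density matrices whose average is at most $\sigma$. It contains $A$ and the constant tuple $I/d$. Its elements have operator norm at most $1$, because $\mathrm{Tr}(X\rho)^2\le\mathrm{Tr}(X^2\rho)$.

### A.4 Few random observables suffice

**Lemma A.1.** Let $G$ be a centered Gaussian vector in $\mathsf H$ with $\mathbb E\|G\|^2\le2$, and let $G_1,\dots,G_T$ be independent copies. With probability at least $1-(3+\log_2(dT))e^{-T/512}$, every $F\in\mathcal K-\mathcal K$ satisfies

$$
\mathbb E_G\|FG\|^2\le\frac4T\sum_{t=1}^T\|FG_t\|^2+\frac{C\log d}T .
$$

*Proof.* **Step 1: A bound on the top eigenvalue.** Put $V=\mathbb EG^2$. Then $\mathrm{Tr}(\sigma V)\le2$, so $\|V\|_{\rm op}\le2d$. Write $G=\sum_j\gamma_jY_j$ with independent standard normal $\gamma_j$. Applying (F3) one term at a time gives $\mathbb E\,\mathrm{Tr}\exp(\pm\lambda G-\lambda^2V/2)\le d$. By Jensen's inequality, for every $\lambda>0$,

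$$
\mathbb E\,\lambda_{\max}(\pm G-\lambda V/2)\le\frac{\log d}\lambda .
\tag{4}
$$

**Step 2: One scale.** For a difference $\Delta=\rho-\rho'$ of density matrices, define $[\Delta]^2=\mathbb E\,\mathrm{Tr}(G\Delta)^2$. Then $[\Delta]^2\le2\,\mathrm{Tr}\,V(\rho+\rho')\le8d$. Let $\kappa=T/(1024\log d)$ and

$$
\mathcal U_r=\{\rho-\rho':\ r\le[\rho-\rho']\le2r,\ \ \mathrm{Tr}\,V(\rho+\rho')\le\kappa r^2\}.
$$

Assume this set is nonempty. For $\Delta\in\mathcal U_r$,

$$
\mathrm{Tr}(G\Delta)\le\lambda_{\max}(G-\lambda V/2)+\lambda_{\max}(-G-\lambda V/2)+\lambda\kappa r^2/2 .
$$

Using (4) and optimizing over $\lambda$ gives $\mathbb E\sup_{\mathcal U_r}\mathrm{Tr}(G\Delta)\le2r\sqrt{\kappa\log d}=r\sqrt T/16$. Now let

$$
\Phi=\sup_{\Delta\in\mathcal U_r}\Big(\sqrt{2/\pi}\,[\Delta]-\frac1T\sum_t|\mathrm{Tr}(G_t\Delta)|\Big).
$$

Symmetrization and contraction [26] give $\mathbb E\Phi\le(2/\sqrt T)(r\sqrt T/16)=r/8$. As a function of the underlying standard normal variables, $\Phi$ is $2r/\sqrt T$-Lipschitz. Gaussian concentration gives $\Phi\le r/4$ except with probability $e^{-T/512}$. On that event, $\frac1T\sum_t|\mathrm{Tr}(G_t\Delta)|\ge[\Delta]/2$ throughout $\mathcal U_r$.

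**Step 3: All scales.** Take a union bound over $r=2^j/\sqrt T\le\sqrt{8d}$ with $j\ge0$. For any pair $\rho,\rho'$, one of three cases holds: $[\Delta]^2<1/T$; or $\Delta$ lies in some $\mathcal U_r$; or $\mathrm{Tr}\,V(\rho+\rho')>\kappa[\Delta]^2/4$. In each case

$$
[\Delta]^2\le\frac4T\sum_t\mathrm{Tr}(G_t\Delta)^2+\frac4\kappa\mathrm{Tr}\,V(\rho+\rho')+\frac1T .
$$

Average this over the $n$ coordinates of two elements of $\mathcal K$. The average of $\mathrm{Tr}\,V(\rho+\rho')$ is at most $2\,\mathrm{Tr}(V\sigma)\le4$. ∎

### A.5 Finding the observables

Fix $q=\lceil\log D\rceil$ and $p=4q+2$. Suppose we know $\hat A\in\mathcal K$ and $\theta>0$ such that

$$
E=A-\hat A\quad\text{satisfies}\quad\|E\|_p\le\theta .
$$

Put $K=E^*E$. Comparing Schatten norms gives

$$
\operatorname{tr}K^{2q}\le D^{2/p}\theta^{4q}\le2\theta^{4q}.
\tag{5}
$$

We use two measurement routines, with integer parameters $s$ and $m$.

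*Direct measurement.* Given $X\in\mathsf H$, measure $s$ copies of each state in the eigenbasis of $X$ and average the observed eigenvalues. The result is $AX+\xi$. The coordinates $\xi_i$ are independent and centered, with variance at most $\mathrm{Tr}(\rho_iX^2)/s$. In particular, $\mathbb E\|\xi\|^2\le\|X\|^2/s$.

*Pooled snapshots.* Average $m$ snapshots of each state to obtain $A+N$. The map $N$ is centered and has independent rows. By (F1) and $\sigma\ge I/d$, for fixed $a\in\mathbb R^n$ and $Y\in\mathsf H$,

$$
\mathbb E\langle Y,N^*a\rangle^2\le\frac{3d}{nm}\|a\|^2\|Y\|^2 .
\tag{6}
$$

Start $T$ chains at independent standard Gaussian vectors $g_1,\dots,g_T\in\mathsf H$. In each of $q$ rounds, form one fresh pooled estimate $A+N$, **shared by all the chains**. For each chain, directly measure its current value $X$ and update

$$
X\ \longleftarrow\ (A+N-\hat A)^*(AX+\xi-\hat AX)=(E+N)^*(EX+\xi).
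$$

Let $H_t$ be $\theta^{-2q}$ times the final value of chain $t$. Its noiseless counterpart is $G_t=\theta^{-2q}K^qg_t$. The $G_t$ are i.i.d. Gaussian, and $\mathbb E\|G_t\|^2\le2$ by (5).

**Lemma A.2.** Let $\chi=\frac1s+\frac{d^2}{ns}+\frac{6d^3}{nm}$, and assume $11q\chi\le\theta^2$. Then

$$
\mathbb E\|H_t-G_t\|^2\le11q\chi/\theta^2,\qquad\mathbb E\|H_t\|^2\le3 .
$$

*Proof.* **Step 1: A second-moment recursion.** Consider one chain $X_0=g,X_1,\dots,X_q$, and let $\Sigma_k=\mathbb E\,X_k\otimes X_k$, an operator on $\mathsf H$. The update equals

$$
KX+E^*\xi+N^*(EX+\xi).
$$

Given the past, the last two terms are centered and uncorrelated. Hence $\mathbb E[X_q\mid g]=K^qg$.

Define positive linear maps on symmetric operators by

$$
\langle Y,\mathcal N_1(X\otimes X)Y\rangle=\frac1{n^2s}\sum_i(EY)_i^2\,\mathrm{Tr}(\rho_iX^2),
\qquad
\mathcal N_2(\Sigma)=\frac{6d\theta^2}{nm}(\operatorname{tr}\Sigma)\,\mathrm{Id}.
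$$

The first bounds the covariance of $E^*\xi$. The second bounds that of $N^*(EX+\xi)$, by (6) and $\mathbb E\|EX+\xi\|^2\le(\theta^2+1/s)\|X\|^2\le2\theta^2\|X\|^2$. With $\mathcal N=\mathcal N_1+\mathcal N_2$,

$$
\Sigma_{k+1}\le K\Sigma_kK+\mathcal N(\Sigma_k),\qquad\Sigma_0=\mathrm{Id}.
\tag{7}
$$

**Step 2: The noise map is small in every Schatten norm.** In an eigenbasis of $\sigma$,

$$
\|X\|^2=\sum_a\sigma_aX_{aa}^2+\sum_{a<b}(\sigma_a+\sigma_b)|X_{ab}|^2 .
$$

The corresponding orthonormal basis $(U_j)$ of $\mathsf H$ satisfies

$$
\sum_jU_j^2=\sum_a|a\rangle\langle a|\sum_b\frac2{\sigma_a+\sigma_b}\le d^2I .
$$

Therefore $\mathcal N_1(\mathrm{Id})\le\frac{d^2}{ns}K\le\frac{d^2\theta^2}{ns}\mathrm{Id}$. Next, $\sum_j(EU_j)_i^2=\sup_{\|Y\|=1}(EY)_i^2\le n\theta^2$, so

$$
\operatorname{tr}\mathcal N_1(X\otimes X)\le\frac{\theta^2}s\mathrm{Tr}(\bar\rho X^2)\le\frac{\theta^2}s\|X\|^2 .
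$$

Adding $\mathcal N_2$ and putting $\nu=\theta^2\chi$, we obtain $\mathcal N(\mathrm{Id})\le\nu\,\mathrm{Id}$ and $\mathcal N^*(\mathrm{Id})\le\nu\,\mathrm{Id}$.

Let $\Sigma\ge0$ have eigenvectors $v_j$, and let $\mathcal N(\Sigma)$ have eigenvectors $w_i$. The matrix $\langle w_i,\mathcal N(v_j\otimes v_j)w_i\rangle$ maps the eigenvalues of $\Sigma$ to those of $\mathcal N(\Sigma)$. It is nonnegative, with row and column sums at most $\nu$. Consequently

$$
\|\mathcal N(\Sigma)\|_r\le\nu\|\Sigma\|_r\qquad(1\le r\le\infty).
$$

**Step 3: Changing the exponent at each round.** Apply Hölder's inequality to the first term of (7). For the second, use Step 2 and $\|\cdot\|_{q/(k+1)}\le D^{1/q}\|\cdot\|_{q/k}$, where $D^{1/q}\le e$. For $0\le k<q$, with $q/0=\infty$,

$$
\|\Sigma_{k+1}\|_{q/(k+1)}\le\big(\|K\|_{2q}^2+e\nu\big)\|\Sigma_k\|_{q/k}.
$$

Put $x=\|K\|_{2q}^2$. Iterating gives $\operatorname{tr}\Sigma_q\le(x+e\nu)^q$. Since $\mathbb E[X_q\mid g]=K^qg$ and $\mathbb E\|K^qg\|^2=x^q$,

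$$
\mathbb E\|X_q-K^qg\|^2\le(x+e\nu)^q-x^q .
$$

The right side increases with $x$, and $x\le2^{1/q}\theta^4$ by (5). It is therefore at most

$$
2\theta^{4q}\big(\exp(eq\chi/\theta^2)-1\big)\le11\,\theta^{4q}q\chi/\theta^2 .
$$

This proves the first claim. The second follows from $\mathbb E\|H_t\|^2=\mathbb E\|G_t\|^2+\mathbb E\|H_t-G_t\|^2$. ∎

### A.6 One descent step

Set $J=\lceil8p\log(6/\varepsilon)\rceil=O(\log^2(2d))$ and $\beta=1/(20J)$. For a large absolute constant $C'$, choose

$$
T=\Big\lceil\frac{C'\log(2d)}{\varepsilon^2}\Big\rceil,\qquad
s=\Big\lceil\frac{C'qJ}{\varepsilon^2}\Big(1+\frac{d^2}n\Big)\Big\rceil,\qquad
m=\Big\lceil\frac{C'qJd^3}{n\varepsilon^2}\Big\rceil .
$$

Then $\chi\le7\varepsilon^2/(C'qJ)$. After computing the $H_t$, measure each directly to obtain $b_t=AH_t+\xi_t$. Solve the convex program

$$
A'\in\arg\min\Big\{\sum_t\|A''H_t-b_t\|^2:\ A''\in\mathcal K,\ \|A''-\hat A\|_p\le\theta\Big\},
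$$

and put $\hat A^+=\hat A+\frac1{2p}(A'-\hat A)\in\mathcal K$.

**Lemma A.3.** If $\theta\ge\varepsilon/2$, then $\|A-\hat A^+\|_p\le(1-\frac1{8p})\theta$ with probability at least $1-2\beta$.

*Proof.* **Step 1: The fit is accurate where $E$ is large.** Let $F=A-A'$, so that $\|F\|_p\le2\theta$. The true map $A$ is feasible, which gives $\sum_t\|FH_t\|^2\le4\sum_t\|\xi_t\|^2$. Hence

$$
\frac1T\sum_t\|FG_t\|^2\le\frac8T\sum_t\big(\|\xi_t\|^2+\theta^2\|H_t-G_t\|^2\big).
$$

By Lemma A.2, the right side has expectation at most $24/s+88q\chi\le112q\chi$. It is thus at most $112q\chi/\beta$ except with probability $\beta$. This uses no independence between the chains.

For large $C'$, Lemma A.1 also fails with probability at most $\beta$. Its conclusion is uniform, so it applies to the random map $F$. Outside the two failure events, and for large $C'$,

$$
\theta^{-4q}\|FK^q\|_2^2\le\frac{448q\chi}\beta+\frac{C\log d}T\le\frac{\varepsilon^2}{64}\le\frac{\theta^2}{16}.
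$$

That is, $\|FK^q\|_2\le\theta^{p/2}/4$.

**Step 2: Descent.** Put $h=\|E\|_p$. We have $A-\hat A^+=E-\frac1{2p}(E-F)$ and $\|E-F\|_p\le\theta$. If $h\le(1-1/p)\theta$, the triangle inequality proves the claim.

Otherwise $(\theta/h)^{p/2}\le2$ by Bernoulli's inequality, and

$$
\langle EK^{2q},F\rangle\le\|EK^q\|_2\,\|FK^q\|_2\le\tfrac14h^{p/2}\theta^{p/2}\le\tfrac12h^p .
$$

Since $\langle EK^{2q},E\rangle=h^p$, inequality (3) gives

$$
\|A-\hat A^+\|_p^2\le\Big(1-\frac1{2p}\Big)h^2+\frac{\theta^2}{4p}\le\Big(1-\frac1{4p}\Big)\theta^2 .\qquad∎
$$

### A.7 Combining

Start from the constant tuple $I/d$ with $\theta=3$. This is valid because $\|A-\hat A\|_p\le2D^{1/p}\le3$. Repeat the descent step on fresh copies, multiplying $\theta$ by $1-\frac1{8p}$ each time, until $\theta\le\varepsilon/2$. This takes at most $J$ steps.

The total failure probability is at most $\frac1{10}+2\beta J=\frac15$. On success, $\operatorname{dist}\le\sqrt3\,\varepsilon/2\le\varepsilon$. The number of rounds is at most $1+J(q+1)=O(\log^3(2d))$.

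The descent steps use $J((q+1)Ts+qm)$ copies of each state. Together with Section A.3, the total per state is at most

$$
C\log^7(2d)\Big(\frac1{\varepsilon^4}+\frac{d^2}{n\varepsilon^4}+\frac{d^3}{n\varepsilon^2}\Big).
$$

Because $\varepsilon^{-2}\le d$, this is $O(S_0\log^7(2d))$. ∎

## Appendix B. Proof of Theorem 3.1(b)

**Likelihoods.** Any POVM can be written as $d\,\tau_x\,\mu(\mathrm dx)$, where $\mu$ is a probability measure, each $\tau_x$ is a density matrix, and $\int\tau_x\,\mu(\mathrm dx)=I/d$. On the state $(I+Y)/d$, its outcome has density $1+\mathrm{Tr}(\tau_xY)$ with respect to $\mu$. The *record* of a protocol consists of its labels, random choices and outcomes. Its likelihood is a product of such factors, one for each shot.

**Lemma B.1** (a standard fact; compare [21]). For $k\le d$ there is a linear map $O$ from $\mathbb R^k$ to the traceless Hermitian matrices such that

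$$
\mathrm{Tr}(O(t)O(t'))=d\langle t,t'\rangle,\qquad\|O(t)\|_{\rm op}\le C_0\|t\|,\qquad C_0=24 .
$$

Here $\mathbb R^k$ has its usual Euclidean structure.

*Proof.* Choose $O$ uniformly among maps with the first property. For unit vectors $t$ and $v$, concentration on the sphere in dimension $d^2-1$ gives $\Pr(|\langle v|O(t)|v\rangle|>6)\le2e^{-9d}$. Take a $\frac12$-net of size at most $5^d$ for $t$, and a $\frac14$-net of size at most $9^{2d}$ for $v$. The union bound is less than $1$, and each net costs a factor $2$. ∎

For the rest of this appendix and in Appendix D, set

$$
k=\min\{d,\lfloor\sqrt S\rfloor\},\qquad r=\frac k{4C_0\sqrt S},\qquad\rho_t=\frac{I+O(t)}d .
$$

Then $C_0r\le1/4$, so $\rho_t$ is a state for $\|t\|\le2r$. Also $\sqrt{k/S}\ge\psi(S,d)/2$. Let $\pi$ be the uniform distribution on the ball of radius $r$ in $\mathbb R^k$.

**Lemma B.2.** Let $t\sim\pi$. Suppose a single-copy protocol measures at most $S$ copies of $\rho_t$, together with any systems independent of $t$. Suppose it uses its record $x$ to select a set $\Gamma(x)$ with $\pi(\Gamma(x))\le\alpha$. Then $\Pr(t\in\Gamma(x))\le3^k\alpha$.

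*Proof.* Relative to its law $P_0$ at $t=0$, the record has density

$$
\mathcal L(x,t)=\prod_j(1+\langle a_j(x),t\rangle).
$$

There are at most $S$ factors, and $\|a_j\|\le C_0$.

Fix $x$ and $\|t\|\le r$, and draw $h\sim\pi$. The variable $w_j=\langle a_j,h\rangle/(1+\langle a_j,t\rangle)$ is centered. It satisfies $|w_j|\le1/3$ and $\mathbb Ew_j^2\le2C_0^2r^2/k$. Jensen's inequality and $\log(1+w)\ge w-w^2$ give

$$
\mathbb E_h\mathcal L(x,t+h)\ge\mathcal L(x,t)\,e^{-2C_0^2r^2S/k}=\mathcal L(x,t)\,e^{-k/8}.
$$

Let $\bar{\mathcal L}(x)$ be the average of $\mathcal L(x,\cdot)$ over the ball of radius $2r$. It is a probability density with respect to $P_0$. Comparing volumes gives $\mathbb E_h\mathcal L(x,t+h)\le2^k\bar{\mathcal L}(x)$. Hence $\mathcal L(x,t)\le3^k\bar{\mathcal L}(x)$. Integrate this over $t\in\Gamma(x)$ and then over $x$. ∎

**The per-state term.** Take $\rho_i=\rho_{t_i}$ with independent $t_i\sim\pi$. Define $\hat t_i$ by $\hat t_{ij}=\mathrm{Tr}(O(e_j)\hat\rho_i)$. Averaging over the measurements $M_j=(I+O(e_j)/C_0)/2$ gives

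$$
\operatorname{dist}^2\ge\frac1{4C_0^2k}\cdot\frac1n\sum_i\|t_i-\hat t_i\|^2 .
$$

By Lemma B.2, $\Pr(\|t_i-\hat t_i\|\le r/30)\le1/10$ for each $i$. So with probability at least $4/5$, at least half of the errors exceed $r/30$. In that event $\operatorname{dist}\ge cr/\sqrt k\ge c\,\psi(S,d)$. A successful protocol therefore has $\varepsilon\ge c\,\psi(S,d)$, which means $S\ge c\min\{\varepsilon^{-4},d/\varepsilon^2\}$.

**The shared term.** Take all $\rho_i$ equal to $\rho$. Then (1) implies that $\frac1n\sum_i\hat\rho_i$ is within trace distance $\varepsilon$ of $\rho$. For $d\ge2$ and $\varepsilon\le\varepsilon_0$, adaptive single-copy tomography with success probability $2/3$ requires $cd^3/\varepsilon^2$ copies ([3]; see also [4, Corollary 1.6]). Hence $nS\ge cd^3/\varepsilon^2$. ∎

## Appendix C. Proofs of Propositions 3.1 and 3.2

Lower bounds pass to higher dimensions by embedding the states and compressing the measurement operators. We may therefore take $d$ even when proving them. Let $Z$ be a traceless diagonal matrix with entries $\pm1$, and let $W=UZU^*$ with $U$ Haar-random.

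### C.1 Proof of Proposition 3.1

Let $\eta=\frac1{10}\min\{1,\sqrt{d/S}\}$ and $\rho_i=(I+b_i\eta W)/d$, with independent uniform bits $b_i\in\{0,1\}$. Given $W$ and the protocol's randomness, the pairs consisting of $b_i$ and the outcomes from state $i$ are independent across $i$.

Let $P_{i,b}$ be the conditional law of those outcomes when $b_i=b$. The inequality $-\log(1+w)\le-w+w^2$ gives

$$
\mathrm{KL}(P_{i,0}\|P_{i,1})\le\eta^2\,\mathbb E_{P_{i,0}}\sum_{j\le S}\mathrm{Tr}(\tau_jW)^2 .
$$

The law $P_{i,0}$ does not depend on $W$, and $\mathbb E_W\mathrm{Tr}(\tau W)^2\le1/(d+1)$ for every state $\tau$. The average divergence is thus at most $1/100$. By Pinsker's inequality, any guess of $b_i$ is wrong with probability at least $0.45$, even if $W$ is revealed after the measurements.

For $M=(I+W)/2$, the true score is $1/2+b_i\eta/2$. Whenever (1) holds, thresholding $\mathrm{Tr}(M\hat\rho_i)$ misidentifies at most a fraction $16\varepsilon^2/\eta^2$ of the bits. Hence $0.45\le1/3+16\varepsilon^2/\eta^2$. For $\varepsilon\le\varepsilon_0$, this forces $S\ge cd/\varepsilon^2$. ∎

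### C.2 Proof of Proposition 3.2

We may assume $S\ge4$. Put $\lambda=S^{-1/2}$.

**Step 1: Matching second moments.** Use two snapshots of each state to form an unbiased estimate of $\Omega=\frac1n\sum_i\rho_i^{\otimes2}$. Its mean squared Frobenius error is at most $4d^4/n$. Choose states $\omega_1,\dots,\omega_n$ for which $\Omega'=\frac1n\sum_j\omega_j^{\otimes2}$ is nearest to this estimate in trace norm. With probability at least $5/6$,

$$
\|\Omega-\Omega'\|_1\le10d^3/\sqrt n\le1/(dS).
$$

Assume this, and set $\tau=\frac1n\sum_j\omega_j+I/d$. Taking a partial trace shows that $\bar\rho\le\tau$.

**Step 2: The measurement.** Measure all remaining copies with the pretty good measurement $\Pi_j=\frac1n\tau^{-1/2}\omega_j\tau^{-1/2}$, completed by one extra outcome.

Give the Hermitian matrices the inner product $\mathrm{Tr}(\tau^{1/2}X\tau^{1/2}Y)$. Its norm satisfies $\|X\|_F^2/d\le\|X\|_\tau^2\le2\|X\|_{\rm op}^2$. Let $(QX)_j=\mathrm{Tr}(X\omega_j)$, with the normalized inner product on $\mathbb R^n$. Then $Q^*h=\sum_jh_j\Pi_j$. For Hermitian $M$, define

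$$
Y=\lambda(Q^*Q+\lambda)^{-1}M,\qquad h=QY/\lambda ,
$$

so that $\sum_jh_j\Pi_j=M-Y$. Assign the value $h_j$ to outcome $j$, and $0$ to the extra outcome. The average value over the $S-2$ shots on state $i$ is linear in $M$. It therefore equals $\mathrm{Tr}(M\tilde\rho_i)$ for a Hermitian matrix $\tilde\rho_i$.

**Step 3: Bias and variance.** Let $0\le M\le I$. The singular value decomposition of $Q$ gives $\|Y\|_\tau^2\le2$, $\|QY\|^2\le\lambda/2$ and $\|h\|^2\le1/(2\lambda)$. The average squared bias is

$$
\mathrm{Tr}(Y^{\otimes2}\Omega)\le\|QY\|^2+\|Y\|_{\rm op}^2/(dS)\le\lambda/2+2/S .
$$

Since $\mathrm{Tr}(\Pi_j\bar\rho)\le\mathrm{Tr}(\Pi_j\tau)=1/n$, the average variance is at most $\|h\|^2/(S-2)\le\lambda$.

**Step 4: Uniformity in $M$.** For any Hermitian $M$, we have $|h_j|\le\|Y\|_{\rm op}/\lambda\le\sqrt{2dS}\,\|M\|_{\rm op}$. Hence $\|\tilde\rho_i\|_1\le\sqrt{2dS}$. By Chebyshev's inequality, $\frac1n\sum_i(\tilde\rho_i-\rho_i)^{\otimes2}$ is within $Cd^2S/\sqrt n\le C\lambda$ of its mean in trace norm, with probability at least $5/6$.

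Pairing with $M^{\otimes2}$ and using Step 3 gives $\operatorname{dist}^2\le C\lambda$. Finally, replace the $\tilde\rho_i$ by a nearest tuple of states. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Upper bound

The Rademacher bound with contraction [27] says that each of $\sup_{\mathcal H}(R_\ell-\hat R_\ell)$ and $\sup_{\mathcal H}(\hat R_\ell-R_\ell)$ has mean at most $2L\mathcal R_n(\mathcal H)$. Each exceeds this value by more than $\sqrt{\log(4/\delta)/(2n)}$ with probability at most $\delta/4$. Combining this with (2) proves the first statement.

Let $\hat M$ minimize $\tilde R_\ell$ over $\mathcal H_{\rm POVM}$. Since $\mathcal R_n(\mathcal H_{\rm POVM})\le\sqrt{d/n}$ [1, Proposition 3.1], its expected excess risk is at most

$$
2L\sqrt{d/n}+2L\,\mathbb E\operatorname{dist}.
$$

Apply Theorem 3.1(a) with $\delta=1/(2n)$ and $\varepsilon=C\log^4(2nd)\big(\sqrt{d^3/(nS)}+\psi(S,d)\big)$. Since $\operatorname{dist}\le1$ always, we get $\mathbb E\operatorname{dist}\le\varepsilon+\delta$, also when $\varepsilon>1$. ∎

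### D.2 Lower bound

Write $z=2y-1$ and $X=4M-2I$, so that $X$ ranges over the Hermitian matrices with $\|X\|_{\rm op}\le2$. The ramp risk equals $\frac12-\frac12\operatorname{gain}(X)$, where

$$
\operatorname{gain}(X)=\mathbb E\,[z\operatorname{clip}(\mathrm{Tr}(X\rho))].
$$

It suffices to prove each of the three terms separately.

**Step 1: The sample term.** Let $\eta=\frac14\min\{1,\sqrt{d/n}\}$. Draw $\rho$ uniformly from the basis states $|j\rangle\langle j|$, with $\mathbb E[z\mid j]=\eta b_j$ for independent uniform signs $b_j$. The best gain is $\eta$.

Even if the states are revealed, flipping one sign changes the law of the sample by at most $3n\eta^2/d$ in KL divergence. The change in total variation is therefore less than $1/2$. So $\mathbb E[b_j\operatorname{clip}(X_{jj})]\le1/2$ for any learner, and its expected gain is at most $\eta/2$.

**Step 2: The budget term.** For bounded $d$ this follows from Step 1, so let $d$ be large and even. Take $W=UZU^*$ as in Appendix C, a uniform sign $z$, and $\rho=(I+z\eta W)/d$ with $\eta\le1/2$. Then

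$$
\operatorname{gain}(W)=\eta,\qquad\operatorname{gain}(X)\le\eta\,|\mathrm{Tr}(XW)|/d .
$$

Haar measure on the unitary group satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le(C/d)\,\mathbb E|\nabla f|^2$ for the Hilbert–Schmidt metric [25]. Let

$$
\mathcal L(x,U)=\prod_j\big(1\pm\eta\,\mathrm{Tr}(\tau_jW)\big)
$$

be the density of the record relative to its law at $\eta=0$, with signs given by the labels. Under the true law, the summands of $\nabla_U\log\mathcal L$ are martingale differences of norm at most $4\eta$. Apply the log-Sobolev inequality to $f=\sqrt{\mathcal L(x,\cdot)}$ and integrate over $x$. This bounds the mutual information:

$$
I(U;x)\le\frac Cd\,\mathbb E|\nabla_U\log\mathcal L|^2\le\frac{C\eta^2nS}d .
$$

For fixed $X$, the function $\mathrm{Tr}(XW)$ is centered and $4\sqrt d$-Lipschitz in $U$. Herbst's argument gives $\mathbb E\,e^{\lambda|\mathrm{Tr}(XW)|}\le2e^{C\lambda^2}$. For the learner's output, the Donsker–Varadhan inequality then gives

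$$
\mathbb E|\mathrm{Tr}(XW)|\le C\sqrt{1+I(U;x)} .
$$

With $\eta=c\min\{1,\sqrt{d^3/(nS)}\}$ and $d$ large, this is at most $d/2$. The expected gain is at most $\eta/2$.

**Step 3: Preparation for the shot term.** Put $\Lambda=\log(2nS)$ and $\omega^2=C_1\Lambda$, where $C_1$ is a large absolute constant. Until Step 6, assume $\sqrt S\ge C_1\Lambda$.

Let $\gamma$ be standard normal, and write $\gamma_-=\max\{-\gamma,0\}$. Two integrations by parts give $\mathbb E[\gamma_-\cos\omega\gamma]=-(1+o(1))/(\sqrt{2\pi}\,\omega^2)$ as $\omega\to\infty$. Also $\mathbb E\cos\omega\gamma>0$. Hence, for every $a>0$,

$$
\mathbb E[(1-a\gamma_-)\cos\omega\gamma]\ge ca/\omega^2 .
\tag{8}
$$

**Step 4: The shot term when $d\ge C_1\Lambda$.** Use $k,r,\pi,\rho_t$ from Appendix B. Here $k\ge C_1\Lambda/2$. Draw a hidden vector $u\sim N(0,I_k)$. Under $\mathcal P_u$, the state is $\rho_t$ with $t\sim\pi$, and

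$$
\mathbb E[z\mid t]=g_u(t):=\cos\big(\omega\langle u,t\rangle/\|t\|\big).
$$

*A good classifier exists.* Except with probability $e^{-k/2}$, we have $\|u\|\le2\sqrt k$. Then $X_u=I+O(u)/(2C_0\sqrt k)$ is admissible. Its clipped score is $1-a\gamma_-$, where $\gamma=\langle u,t\rangle/\|t\|$ and $a=\|t\|/(2C_0\sqrt k)$. For the remaining $u$, use $X=0$. By (8), $\mathbb E\|t\|\ge r/2$ and Cauchy–Schwarz,

$$
\mathbb E_u\sup_X\operatorname{gain}_u(X)\ge\frac c{\omega^2}\sqrt{\frac kS}-2e^{-k/4}.
\tag{9}
$$

*The label functions decorrelate.* If $\varphi$ is the angle between $t$ and $t'$, then

$$
0\le\mathbb E_u[g_u(t)g_u(t')]\le e^{-\omega^2(1-|\cos\varphi|)} .
$$

Outside the double cone $\Gamma(t')=\{t:|\sin\varphi|\le1/16\}$, this is at most $e^{-\omega^2/512}$.

Within the ball, this cone lies in a cylinder of radius $r/16$ and length $2r$. The volumes of unit balls satisfy $V_k\ge2V_{k-1}/k$, so $\pi(\Gamma(t'))\le k\,16^{1-k}$. Consequently $3^k\pi(\Gamma(t'))\le16\cdot2^{-k}$. Define

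$$
\zeta=e^{-\omega^2/512}+16\cdot2^{-k}.
$$

*The record hides $u$.* Let $\mathcal P_\varnothing$ have the same states, with independent uniform labels. The likelihood of the record $x$ factorizes over the examples, even for an adaptive protocol. So under $\mathcal P_\varnothing$, the $t_i$ are conditionally independent given $x$. The density of $x$ under $\mathcal P_u$ relative to $\mathcal P_\varnothing$ is therefore

$$
\prod_i(1+z_im_i),\qquad m_i=\mathbb E_\varnothing[g_u(t_i)\mid x].
$$

This product is at least $1-\sum_i|m_i|$. The total variation distance between the two laws of $x$ is thus at most $\sum_i\mathbb E_\varnothing|m_i|$.

Let $t_i'$ be a fresh draw from the conditional law of $t_i$ given $x$. The set $\Gamma(t_i')$ is a randomized function of the record, so Lemma B.2 applies to it. We obtain

$$
\mathbb E_u\mathbb E_\varnothing m_i^2=\mathbb E_\varnothing\mathbb E_u[g_u(t_i)g_u(t_i')]\le\zeta .
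$$

The total variation distance, averaged over $u$, is at most $n\sqrt\zeta$.

*The learner gains almost nothing.* For any fixed function $f$ with $|f|\le1$, the decorrelation bound gives $\mathbb E_u(\mathbb E_t\,g_u(t)f(t))^2\le\zeta$. Under $\mathcal P_\varnothing$ the output is independent of $u$, so its average gain against $\mathcal P_u$ is at most $\sqrt\zeta$. When the learner is trained on $\mathcal P_u$, its average gain is therefore at most $(2n+1)\sqrt\zeta$.

For large $C_1$, this quantity and $2e^{-k/4}$ together are at most half of the leading term in (9). The excess risk is at least $c\sqrt{k/S}/\Lambda\ge c\,\psi(S,d)/\Lambda$.

**Step 5: The shot term when $d<C_1\Lambda$.** Use the qubit states $\rho=\frac12(I+\gamma Z/(2\sqrt S))$, where $\gamma$ is standard normal conditioned on $|\gamma|\le\sqrt S$. Let $\mathcal P_\pm$ have $\mathbb E[z\mid\gamma]=\pm\cos\omega\gamma$. By (8), the classifier $X=\pm(I+Z)$ has gain at least $c/(\omega^2\sqrt S)-Ce^{-S/4}$ under $\mathcal P_\pm$.

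The states are diagonal. Any protocol can therefore be simulated from the labels and the binomial counts obtained by measuring every copy in the standard basis. Let $P_j(\gamma)$ be the probability of count $j$, which is a polynomial in $\gamma$. For complex $w$ and $v=w/(2\sqrt S)$,

$$
\sum_j|P_j(w)|=\Big(\frac{|1+v|+|1-v|}2\Big)^S\le(1+|v|^2)^{S/2}\le e^{|w|^2/8}.
$$

For unconditioned $\gamma$, we have $\mathbb E[e^{\mathrm i\omega\gamma}P_j(\gamma)]=e^{-\omega^2/2}\,\mathbb EP_j(\gamma+\mathrm i\omega)$. Hence

$$
\sum_j\big|\mathbb E[P_j(\gamma)\cos\omega\gamma]\big|\le2e^{-3\omega^2/8}.
$$

The region $|\gamma|>\sqrt S$ contributes at most $\mathbb E[e^{\gamma^2/8};|\gamma|>\sqrt S]\le2e^{-S/4}$. The two training samples thus have total variation distance at most $Cn(e^{-3\omega^2/8}+e^{-S/4})$.

Every classifier has opposite gains under $\mathcal P_+$ and $\mathcal P_-$. The learner's gain, averaged over the sign, is at most this distance. For large $C_1$, the excess risk is at least

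$$
\frac c{\Lambda\sqrt S}\ge\frac{c\,\psi(S,d)}{\Lambda^{3/2}} .
$$

**Step 6: Small $S$.** Choose $C_2$ so that every $S\ge S'=\lceil C_2\log(2n)\rceil^2$ satisfies $\sqrt S\ge C_1\log(2nS)$. The minimax risk is nonincreasing in $S$. For $S<S'$, Steps 4 and 5 applied at $S'$ give the lower bound

$$
\frac c{\sqrt{S'}\log(2nS')}\ge\frac c{\log^2(2n)}\ge\frac{c\,\psi(S,d)}{\Lambda^2}.\qquad∎
$$

## Appendix E. Proof of Theorem 3.3

By Theorem 3.2, it suffices to minimize $\mathcal G$ up to a constant factor. Let $nS\le B$. We always have $\mathcal G\ge\sqrt{d^3/B}$.

If $S\ge d^2$, then $\psi=\sqrt{d/S}$, and

$$
\mathcal G\ge\sqrt{d/n}+\sqrt{d/S}\ge2(d^2/B)^{1/4}.
$$

If $S<d^2$, then $\psi=S^{-1/4}>d^{-1/2}$, and

$$
\mathcal G\ge\sqrt{d^3/B}+d^{-1/2}\ge2(d^2/B)^{1/4}.
$$

Conversely, $n=S=\lfloor\sqrt B\rfloor$ gives $\mathcal G\le C\big(\sqrt{d^3/B}+(d^2/B)^{1/4}\big)$. The excess risk never exceeds $L$, which accounts for the minimum with $1$. ∎
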